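# On the Memory Needed for Strongly Monotonic Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain showed that some indexed family can be learned strongly monotonically from informants, but not by an iterative strongly monotonic learner. We determine how much additional memory is needed in the worst case. On data about the numbers below $n$, deterministic learners need exactly $n-O(1)$ bits, already for families learnable with one mind change. Probabilistic learners need $(1-o(1))n$ bits for any positive success probability. For families learnable with $m$ mind changes, no additional memory is needed up to success probability $1/(m+1)$. Above this threshold linear memory is needed, and we determine the leading constant within a factor of $1.89$.

*Key words:* Theory of Computation, Inductive Inference, Monotonicity, Iterative Learning, Memory Limitations, Probabilistic Learning.

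## 1 Introduction

Suppose that a learner is told, for one number after another, whether that number belongs to an unknown language. The order is arbitrary, repetitions are allowed, and every number is eventually covered. Such a presentation is called an informant. After each datum the learner names a language, and it succeeds if its conjectures settle on a correct name. This model is due to Gold [Gol67]. Section 2 gives the precise definitions.

A strongly monotonic learner [Jan91] may only enlarge the conjectured language. An iterative learner [Wie76] retains nothing except its current conjecture. It can code data into the conjecture, but only finitely often, since the conjectures must converge. Lange and Zeugmann [LZ92] asked whether every indexed family that is strongly monotonically learnable from informants has such a learner that is also iterative. Jain [Jai09, Theorem 5] gave a counterexample. Further constraints on iterative learning from informants are compared in [JLZ07, KKS20].

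Jain's theorem does not say how far iterative learners fall short. Without monotonicity the gap is very small: Lange and Grieser [LG02] showed that storing one example besides the conjecture restores the full power of learning indexed families from informants. Memory bounds measured in bits were studied for functions in [FKS95] and for positive data in [KS95]. Recent work treats memory-bounded identification and generation from positive data [KMSV26, FPPSS26]. We know of no earlier quantitative bound for strongly monotonic learning from informants.

We show that strong monotonicity makes the gap as large as possible. Give the learner, besides its conjecture, $s(n)$ bits of memory as long as all data concern numbers below $n$. For families learnable strongly monotonically with a uniformly decidable hypothesis space, the worst-case requirements are as follows. Here $r=1-(1-p)/(mp)$ with $p$ rational, and $C(r)\ge 0.53\,r$ is defined in Section 2.

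| Mind changes of an unrestricted learner | Success required | Necessary | Sufficient |
|---|---|---|---|
| one, or unbounded | deterministic | $n-O(1)$ | $n-O(1)$ |
| unbounded | any probability $p>0$ | $(1-o(1))n$ | $n$ |
| $m$ | $p>1/(m+1)$ | $(C(r)-o(1))n$ | $rn+O(1)$ |
| $m$ | $p\le 1/(m+1)$ | $0$ | $0$ |

Jain's theorem is the assertion that $s=0$ does not suffice for deterministic learners. Our lower bounds also hold for noncomputable learners with counters, and they defeat every finite team of learners with bounded example memory. Moreover, our families are iteratively learnable even from positive data when monotonicity is dropped. Thus neither requirement causes the difficulty alone. For $1/(m+1)<p<1$ we do not determine the exact leading constant.

## 2 Preliminaries

$N$ is the set of natural numbers, and intervals are subsets of $N$. A language is a subset of $N$. A class of languages is an *indexed family* if it has a numbering in which membership is uniformly decidable.

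A *datum* is a pair $(x,b)\in N\times\{0,1\}$. It *mentions* $x$, and it is *correct* for $L$ if $b=1\Leftrightarrow x\in L$. An *informant* for $L$ is an infinite sequence of data correct for $L$ that mentions every number. The *canonical* informant mentions $0,1,2,\dots$ in this order. A *text* for $L$ lists just the elements of $L$, possibly with pauses. Concatenation is written $\diamond$. The *size* of a finite sequence of data is the least $n$ exceeding all numbers mentioned in it.

Conjectures are indices in a hypothesis space $H_0,H_1,\dots$, or the symbol $?$. The space is *decidable* if $x\in H_g$ is decidable in $g$ and $x$. It is *class preserving* if it contains only languages from the class being learned. A *mind change* replaces a conjecture other than $?$ by a different conjecture.

**Definition 1** [Gol67, Jan91] A sequence of conjectures is *successful* for $L$ if it converges to an index for $L$ and the languages it names form an ascending chain under inclusion. A learner **InfSMon**-identifies a class if, on every informant for every $L$ in the class, its sequence of conjectures is defined and successful for $L$.

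**Definition 2** (cf. [Wie76, FKS95]) A *learner with memory* holds a conjecture $g$ and a binary word $w$, initially empty. It computes the next pair $(g,w)$ from the current pair and the next datum. It is *$s$-bounded* if $|w|\le s(n)$ whenever the data read so far have size $n$. The $0$-bounded learners are called *iterative*.

The word $w$ need not converge. The length of the conjecture is unrestricted and is not charged to the memory.

**Definition 3** (cf. [Pit89]) A *probabilistic* learner with memory also has free access to a sequence $\rho$ of fair coin tosses. It **InfSMon**-identifies a class *with probability $p$* if, for every $L$ in the class and every informant for $L$, its sequence of conjectures is defined and successful for $L$ with probability at least $p$.

A *generalized* learner, deterministic or probabilistic, is also told the length and the size of the data read so far. It may use any sequence of sets as hypothesis space. It need not be computable, only measurable in $\rho$.

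Logarithms are binary, and $h$ is the binary entropy function. We use the chain rule for entropy and Pinsker's inequality $\|P-Q\|_1^2\le(2\ln2)\,\mathrm{KL}(P\|Q)$; see [CT06]. For $0\le r\le1$ put

$$C(r)=\max_{0\le\alpha\le1}\bigl(h(\alpha r)-\alpha h(r)\bigr).$$

This is the capacity of the Z-channel. It is continuous, and $C(1)=1$. Since $-(1-t)\log(1-t)$ is concave and vanishes at $0$, we have $h(\alpha r)-\alpha h(r)\ge\alpha r\log(1/\alpha)$. Taking $\alpha=1/e$ gives

$$C(r)\ge \frac{r}{e\ln 2}\ge0.53\,r.$$

## 3 Results

The following strengthens Theorem 5 of [Jai09].

**Theorem 4** *There are indexed families $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ whose union $\mathcal L$ is an indexed family, such that the following hold.*

(a) *Each of these families is **InfSMon**-identified using a decidable class preserving hypothesis space, in the case of $\mathcal L_m$ with at most $m$ mind changes. Each is also identified in the limit from texts by an iterative learner.*

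(b) *If a deterministic $s$-bounded generalized learner **InfSMon**-identifies $\mathcal L_1$, then $s(n)\ge n-O(1)$.*

(c) *If an $s$-bounded generalized learner **InfSMon**-identifies $\mathcal L_m$ with probability $p>1/(m+1)$, then*

$$\liminf_{n\to\infty}\frac{s(n)}n\ \ge\ C\Bigl(1-\frac{1-p}{mp}\Bigr).$$

(d) *If an $s$-bounded generalized learner **InfSMon**-identifies $\mathcal L$ with probability $p>0$, then $\liminf_n s(n)/n\ge1$.*

PROOF. For a nonempty finite set $D$, let

$$c(D)=4^{\sum_{x\in D}2^x},\qquad K_D=\{c(D)(2i+1)^2:i\in N\}.$$

Call $c(D)$ the *marker* of $D$. The sets $K_D$ are infinite, pairwise disjoint, and consist of squares. The only marker in $K_D$ is its least element $c(D)$. Also $c(D)>\max D$, and $\max E<\max D$ implies $c(E)<c(D)$.

Say that $D$ is an *initial part* of $L$ if $D=L\cap[0,\max D]$. It is *active* in $L$ if in addition $c(D)\in L$. For a finite collection $\mathcal A$ of nonempty finite sets, put

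$$L_{\mathcal A}=\bigcup_{D\in\mathcal A}(D\cup K_D).$$

Let $\mathcal L$ consist of those $L_{\mathcal A}$ whose active sets are exactly the members of $\mathcal A$. The *depth* of such a language is $\mathrm{card}(\mathcal A)$. Let $\mathcal L_m$ consist of the members of $\mathcal L$ of depth at most $m$. Note that $\emptyset$ has depth $0$, and that

$$\text{if }L\in\mathcal L\text{ and }K_D\subseteq L,\text{ then }D\text{ is active in }L.\tag{1}$$

From $\mathcal A$ one can decide membership in $L_{\mathcal A}$ and list its finitely many markers. Hence one can compute its active sets. So all these classes are indexed families.

**Part (a).** Let $k$ be the least number not yet mentioned. The data determine the collection $\mathcal A$ of active sets with marker below $k$. The learner conjectures $L_{\mathcal A}$, using a one-one numbering of the family. If this language is not in the family, it keeps its previous conjecture.

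Suppose the target $L$ has the active sets $D_1\subset\dots\subset D_j$. Then $\mathcal A=\{D_1,\dots,D_i\}$, where $i$ grows from $0$ to $j$. For $i\ge1$, the language $L_{\mathcal A}$ agrees with $L$ up to $\max D_i$, so $D_1,\dots,D_i$ are active in it. Any further active set would have its marker in $D_i$. It would then be active in $L$ and smaller than $D_i$, and so would already be in $\mathcal A$. Thus $L_{\mathcal A}$ is in the family. The conjectures ascend to $L$ with at most $j$ mind changes.

The iterative learner from texts codes into its conjecture all sets whose markers have appeared. Let $D$ be the stored set with the largest marker, and let $\mathcal A$ consist of the stored initial parts of $D$. The conjecture stands for $L_{\mathcal A}$, or for $\emptyset$ if nothing is stored. The target has finitely many markers, and the largest is $c(D_j)$ if $j\ge1$. So this learner converges to a correct index.

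**Part (b).** Take a stabilizing sequence $\sigma$ for the learner on $\emptyset$ [BB75]. That is, $\sigma$ consists of negative data, and no further negative data change the conjecture. Let $\ell$ be its size and let $n>\ell$.

For $A\subseteq[\ell,n-1)$, let $\sigma_A$ be $\sigma\diamond(n-1,0)$ followed, for $x=\ell,\dots,n-2$, by $(x,0)$ if $x\in A$ and by $(n-1,0)$ otherwise. All $\sigma_A$ have the same length, have size $n$, and lead to the same conjecture. It suffices to show that they lead to distinct memory words, since then $2^{s(n)+1}>2^{n-1-\ell}$.

Suppose $\sigma_A$ and $\sigma_{A'}$ lead to the same word, where $x\in A-A'$. Choose a nonsquare $y\ge n$ and put $Y=\{y\}\cup K_{\{y\}}\in\mathcal L_1$. Let $J$ list all data correct for $Y$ except the one about $x$. Then $\sigma_A\diamond J$ is an informant for $Y$. So the learner conjectures $Y$ on $\sigma_A\diamond\tau$ for some initial segment $\tau$ of $J$. It does the same on $\sigma_{A'}\diamond\tau$, which does not mention $x$.

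Choose $z\in Y$ above all numbers mentioned so far. Put $E=\{x\}\cup(Y\cap[0,z])$ and $Z=E\cup K_E$. The only markers that $Z$ can contain are $x$, $c(\{y\})$ and $c(E)$. Every initial part of $Z$ contains $x=\min Z$, so only $E$ is active. Hence $Z\in\mathcal L_1$. The sequence $\sigma_{A'}\diamond\tau$ is correct for $Z$, but $Y\not\subseteq Z$ by (1). This contradicts strong monotonicity.

**Parts (c) and (d).** We prove three claims. The first constructs languages. The second says that a short memory often fails to notice that one datum was withheld. The third uses this to add $1-r$ to the reciprocal of the success probability at each depth.

Call $Y\in\mathcal L$ *tidy* if $c(E)\in Y$ always implies $E\subseteq Y$. A *position* is a pair $(Y,\ell)$ such that $Y$ is tidy and all markers in $Y$ are below $\ell$. All nonsquares in $Y$ are then below $\ell$ as well.

**Claim 5** *Let $(Y,\ell)$ be a position, and let $D$ be a finite set with $\max D\ge\ell$. Suppose that*

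(i) *$D\cap[0,\ell)=Y\cap[0,\ell)$ and $Y\cap[0,\max D]\subseteq D$;*

(ii) *whenever $c(E)\in D-Y$, the set $E$ is contained in $D$ but is not an initial part of $D$.*

*Then, for $Y'=Y\cup D\cup K_D$, the pair $(Y',c(D)+1)$ is a position. The active sets of $Y'$ are $D$ and those of $Y$.*

PROOF. By (i), $Y'\cap[0,\max D]=D$, so $D$ is active. Any other marker $c(E)$ in $Y'$ lies in $Y$ or in $D-Y$. In the first case $E\subseteq Y\cap[0,\ell)$, and $E$ is active in $Y'$ iff it is active in $Y$. In the second case (ii) shows that $E$ is contained in $Y'$ and is not active. ∎

**Claim 6** *Let $0<r\le1$ and $0<R<C(r)$. There is an $\alpha\in(0,1)$ such that, for every $\delta>0$, there are $d$ and $b_0$ with the following property.*

*Let $B$ be a set of $b\ge b_0$ points, and let $f$ be a function on the subsets of $B$ with at most $2^{Rb}$ values. Choose a $d$-element set $W\subseteq B$ uniformly, and $x\in W$ uniformly. Put each point of $B-W$ into $U$ independently with probability $\alpha$. Then, for every set $\mathcal T$ of pairs,*

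$$\Pr[(f(U\cup\{x\}),W)\in\mathcal T]\ \ge\ (1-r)\Pr[(f(U),W)\in\mathcal T]-\delta .$$

PROOF. Fix $\alpha\in(0,1)$ with $h(\alpha r)-\alpha h(r)>R$. Put

$$\psi(t)=t\log\frac t\alpha+(1-t)\log\frac{1-t}{1-\alpha}.$$

*Step 1.* There is an $\eta\in(0,1-\alpha)$ such that every $[0,1]$-valued random variable $\pi$ with $|\mathbf E\pi-\alpha|\le\eta$ and $\mathbf E\psi(\pi)\le R+\eta$ satisfies

$$(1-\alpha)\,\mathbf E[\pi\,\mathbf 1_{\pi\le1-\eta}]\ \ge\ \alpha(1-r)(1-\mathbf E\pi).\tag{2}$$

Otherwise, take counterexamples with $\eta\to0$ along which $\Pr[\pi>1-\eta]$ tends to some $\beta$ and $\mathbf E[\pi\mid\pi\le1-\eta]$ tends to some $\gamma$. Then $\beta+(1-\beta)\gamma=\alpha$ and $(1-\beta)\gamma\le\alpha(1-r)$, so $\alpha r\le\beta\le\alpha$. By convexity and continuity of $\psi$,

$$R\ge\beta\psi(1)+(1-\beta)\psi(\gamma)=h(\alpha)-(1-\beta)\,h\Bigl(\frac{1-\alpha}{1-\beta}\Bigr).$$

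The function $t\mapsto t\,h((1-\alpha)/t)$ is nondecreasing, by concavity of $h$. So the right side is at least its value at $\beta=\alpha r$. That value is $h(\alpha r)-\alpha h(r)>R$, a contradiction.

*Step 2.* Let $X$ contain each point of $B$ independently with probability $\alpha$, and write $X_y$ for the indicator of $y\in X$. Define $\phi$ on $\{0,1\}^d$ as follows. It equals $-(1-r)/(1-\alpha)^d$ at the zero vector, $1/(d\alpha(1-\alpha)^{d-1})$ at each unit vector, and $0$ elsewhere. Let $\Phi=\max|\phi|$. We must show that

$$\Delta=\mathbf E\bigl[\mathbf 1_{\mathcal T}(f(X),\{y_1,\dots,y_d\})\;\phi(X_{y_1},\dots,X_{y_d})\bigr]\ge-\delta,$$

where $y=(y_1,\dots,y_d)$ is a uniformly chosen tuple of distinct points, independent of $X$. Taking the $y_j$ independent and uniform instead changes $\Delta$ by at most $2\Phi d^2/b$. We do so from now on.

Let $z_1,z_2,\dots$ be uniform points of $B$, independent of each other and of $X$. Put

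$$\Theta_i=(f(X),z_1,\dots,z_i,X_{z_1},\dots,X_{z_i}).$$

Let $a_i$ be the entropy of $X_{z_{i+1}}$ conditional on $\Theta_i$ and $z_{i+1}$. Then $1\ge a_0\ge a_1\ge\dots\ge0$. So, for any integer $t\ge1$, there is an $i<td$ with $a_i-a_{i+d}\le1/t$. Take $\Theta=\Theta_i$ and $y=(z_{i+1},\dots,z_{i+d})$, and put $\pi_v=\Pr[v\in X\mid\Theta]$ for $v\in B$.

Given $\Theta$ and $y$, compare the law of $(X_{y_1},\dots,X_{y_d})$ with the product of its marginals. By the chain rule, their average relative entropy is

$$da_i-(a_i+\dots+a_{i+d-1})\le d/t.$$

By Pinsker's inequality, replacing these bits by conditionally independent bits with means $\pi_{y_j}$ changes $\Delta$ by at most $\Phi\sqrt{2d/t}$. We make this replacement too.

*Step 3.* Let $\bar\pi$ be the average of the $\pi_v$. Call $\Theta$ *typical* if

- its value has probability at least $2^{-(R+\eta)b}$ given $z_1,\dots,z_i$, and
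- $|\bar\pi-\alpha|\le\eta$ and $((1-\bar\pi)/(1-\alpha))^d\le2$.

The first condition fails with probability at most $2^{td-\eta b}$. Also $\mathbf E|\bar\pi-\alpha|\le\mathbf E|\mathrm{card}(X)/b-\alpha|\le b^{-1/2}$. Thus, for fixed $d$ and $t$, atypical values contribute $o(1)$ to $\Delta$ as $b\to\infty$, uniformly in $f$ and $\mathcal T$.

Fix a typical $\Theta$. The conditional law of $X$ has relative entropy at most $(R+\eta)b$ with respect to its original product law. By subadditivity of entropy, $\sum_v\psi(\pi_v)\le(R+\eta)b$. Hence (2) applies to $\pi_v$ with $v$ uniform. Define

$$Q(v)=\frac{1-\pi_v}{b(1-\bar\pi)},\qquad \xi(v)=\begin{cases}\dfrac{(1-\alpha)\pi_v}{\alpha(1-\pi_v)}&\text{if }\pi_v\le1-\eta,\\[2mm] 0&\text{otherwise.}\end{cases}$$

Then $Q$ is a probability distribution and $0\le\xi\le1/(\alpha\eta)$. Inequality (2) says that $\mathbf E_Q\xi\ge1-r$. For fixed $y$, the expectation of $\phi$ on the independent bits is at least

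$$\prod_{j=1}^d\frac{1-\pi_{y_j}}{1-\alpha}\cdot\Bigl(\frac1d\sum_{j=1}^d\xi(y_j)-(1-r)\Bigr).$$

Multiply by $\mathbf 1_{\mathcal T}$ and average over $y$. The result is at least

$$-2\,\mathbf E_{y\sim Q^d}\Bigl|\frac1d\sum_j\xi(y_j)-\mathbf E_Q\xi\Bigr|\ \ge\ -\frac2{\alpha\eta\sqrt d}.$$

Altogether, the original $\Delta$ is at least $-2/(\alpha\eta\sqrt d)-\Phi\sqrt{2d/t}-o(1)$. Choose $d$, then $t$, then $b_0$ sufficiently large. ∎

Now fix an $s$-bounded generalized probabilistic learner, and numbers $r\in(0,1]$ and $R$ with

$$\liminf_n s(n)/n<R<C(r).\tag{3}$$

A *configuration* consists of $\rho$, the length and size of the data read, the conjecture, and the memory word. We may assume that every step from every configuration is defined and respects the memory bound: let any offending step return $?$ and the empty word. Successful runs are unaffected.

For a position $(Y,\ell)$, let $\mathrm{Ext}_m(Y,\ell)$ consist of the tidy $Z\supseteq Y$ that agree with $Y$ below $\ell$ and have depth at most $\mathrm{depth}(Y)+m$. A *continuation* for $Z$ from $\ell$ is an infinite sequence of data correct for $Z$ that mentions exactly the numbers $\ge\ell$.

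A configuration *succeeds* on such a continuation if the ensuing conjectures converge to an index for $Z$ and name only subsets of $Z$. It *reaches* $Y$ on a finite sequence if one of the ensuing conjectures names a superset of $Y$. In both cases the current conjecture is included. Put $\lambda_m=1+m(1-r)$.

**Claim 7** *Let $(Y,\ell)$ be a position. Let $\mu$ be a measure of total mass at most $1$ on configurations of size at most $\ell$. Suppose that, on every continuation from $\ell$ for every member of $\mathrm{Ext}_m(Y,\ell)$, the configurations that succeed have measure at least $a$.*

*Then, for every $\varepsilon>0$, some such continuation has a finite initial segment on which the configurations that reach $Y$ have measure at least $\lambda_ma-\varepsilon$.*

PROOF. We use induction on $m$. For $m=0$, take a sufficiently long initial segment of a continuation for $Y$.

Assume the claim for $m$ and its hypothesis for $m+1$. Put $\delta=\varepsilon/4$, fix an integer $q\ge1/\delta$, and take $\alpha,d,b_0$ from Claim 6.

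*Step 1: finding a stage in which the conjecture stores nothing.* By (3), choose $\ell=n_0<n_1<\cdots$ with $n_{i-1}/n_i\to0$ and $\limsup_i s(n_i)/n_i<R$. Let $B_i$ be the set of nonsquares in $[n_{i-1},n_i-1)$. These sets are disjoint from $Y$, and $\mathrm{card}(B_i)/n_i\to1$. We may assume that each has at least $qd$ elements.

Consider the following experiment on $B=B_i$. Choose disjoint $d$-element sets $W_1,\dots,W_q\subseteq B$ uniformly. Choose each $x_j\in W_j$ uniformly. Put each point of $B-\bigcup_jW_j$ into $U_0$ independently with probability $\alpha$. For $0\le k\le q$, let

$$U_k=U_0\cup\{x_1,\dots,x_k\}.$$

For $U\subseteq B$, define a sequence $\sigma_U$. It first lists the points of $[n_{i-1},n_i)-B$, labelled according to $Y$. It then goes through $B$ in increasing order. For $x\notin U$ it presents $(x,0)$, and for $x\in U$ it repeats the datum about $n_i-1$. The length and size of $\sigma_U$ do not depend on $U$.

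Build a random continuation for $Y$ in independent stages. In stage $i$, perform the experiment, choose $k\in\{0,\dots,q\}$ uniformly, present $\sigma_{U_k}$, and then list all of $B_i$ with label $0$. Call a run *good* in this stage if its conjectures just before and just after $\sigma_{U_k}$ are the same index for $Y$.

A run that succeeds is good in all but finitely many stages. By Fatou's lemma, in every sufficiently late stage the good runs have measure at least $a-\delta$. Fix such a stage, with $n=n_i$ and $B=B_i$, so late that

$$\mathrm{card}(B)-qd\ge b_0\quad\text{and}\quad s(n)+1\le R\,(\mathrm{card}(B)-qd).$$

By averaging, fix the data $\kappa$ of the earlier stages so that the bound $a-\delta$ still holds.

Let $\mathbf P$ be the product of $\mu$ and the distribution of the experiment on $B$. Write $\omega$ for the starting configuration. Let $G(U)$ be the event that the run from $\omega$ on $\kappa\diamond\sigma_U$ is good. Then

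$$\frac1{q+1}\sum_{k=0}^q\mathbf P(G(U_k))\ge a-\delta.\tag{4}$$

Let $f_\omega(U)$ be the memory word after $\kappa\diamond\sigma_U$ if $G(U)$ holds, and a special symbol otherwise. This function has at most $2^{s(n)+1}$ values. When $G(U)$ holds, $\omega$ and $f_\omega(U)$ determine the whole configuration after $\kappa\diamond\sigma_U$.

*Step 2: revealing the withheld points in rounds.* For $j=0,\dots,q$ we construct

- a finite set $D_j$, with $Y_j=Y\cup D_j\cup K_{D_j}$ and $\ell_j=c(D_j)+1$;
- a language $Z_j\in\mathrm{Ext}_m(Y_j,\ell_j)$;
- an initial segment $\tau_j$ of a continuation for $Z_j$ from $\ell_j$.

These objects will depend only on $W_1,\dots,W_q$ and $x_1,\dots,x_j$. Each $D_j$ will satisfy the hypotheses of Claim 5 for $(Y,\ell)$, together with

$$\max D_j\ge n,\qquad Y_j\cap[0,n)=(Y\cap[0,n))\cup\{x_1,\dots,x_j\}.\tag{5}$$

In particular, $\mathrm{Ext}_m(Y_j,\ell_j)\subseteq\mathrm{Ext}_{m+1}(Y,\ell)$.

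To begin, choose a nonsquare $y\ge n$ and let $D_0=(Y\cap[0,y])\cup\{y\}$. Given round $j<q$, choose $y\in Z_j$ with $y\ge\ell_j$ and above all numbers mentioned in $\tau_j$. Let

$$D_{j+1}=(Z_j\cap[0,y])\cup\{x_{j+1}\}.$$

Condition (i) of Claim 5 and (5) are immediate, as is (ii) for $D_0$.

To check (ii) for $D_{j+1}$, let $c(E)\in D_{j+1}-Y$. As $x_{j+1}$ is a nonsquare, $c(E)\in Z_j$. Tidiness gives $E\subseteq Z_j$, so $E\subseteq D_{j+1}$ and $x_{j+1}\notin E$. Suppose $E$ were an initial part of $D_{j+1}$. Then $\max E<x_{j+1}<\max D_j$, and hence $c(E)<c(D_j)<\ell_j$. So $E$ would be active in $Y_j$ and different from $D_j$. It would therefore be active in $Y$, contradicting $c(E)\notin Y$.

It remains to choose $Z_j$ and $\tau_j$ once $D_j$ is known. Let $\gamma$ list $B-\bigcup_iW_i$ with label $0$. Let $\beta_j$ consist of $(x_j,1)$, omitted for $j=0$, followed by the points of $[n,\ell_j)$ labelled according to $Y_j$. Put

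$$S_j(U)=\kappa\diamond\sigma_U\diamond\gamma\diamond\beta_0\diamond\tau_0\diamond\cdots\diamond\beta_{j-1}\diamond\tau_{j-1}\diamond\beta_j .$$

For every $U_0$, the sequence $S_j(U_j)$ is correct for $Y_j$ and mentions exactly the numbers in $[\ell,\ell_j)$. This follows by induction on $j$. Indeed, $Y_{j+1}$ and $Z_j$ differ up to $\max D_{j+1}$ only at $x_{j+1}$. Replacing $U_j$ by $U_{j+1}$ removes the only mention of this point from $S_j(U_j)\diamond\tau_j$, and $\beta_{j+1}$ supplies its new label.

Say that a run *commits in round $i$* if its configuration after $S_i(U)$ reaches $Y_i$ on $\tau_i$. Fix $W_1,\dots,W_q$ and $x_1,\dots,x_j$, and let $\omega$ and $U_0$ vary. Keep only the runs on $S_j(U_j)$ that commit in no round $i<j$. Let $\nu_j$ be the resulting measure on their final configurations. We do not renormalize it.

We check that $\nu_j$ satisfies the hypothesis of the claim for $m$ and $(Y_j,\ell_j)$, with the same $a$. Let $J$ be a continuation from $\ell_j$ for some $Z\in\mathrm{Ext}_m(Y_j,\ell_j)$. For each $U_0$, the sequence $S_j(U_j)\diamond J$ is a continuation for $Z$ from $\ell$. So the $\omega$ that succeed on it have measure at least $a$.

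None of these runs is discarded. For $i<j$, the point $x_{i+1}$ lies in $Z-D_i$ and below $\max D_i$. Thus $D_i$ is not active in $Z$, and $Y_i\not\subseteq Z$ by (1). A run that commits in round $i$ therefore cannot succeed.

The induction hypothesis, with error $\delta$, now supplies $Z_j$ and $\tau_j$. Let $F_j$ be the event that the run on $S_j(U_j)\diamond\tau_j$ commits in round $j$ and in no earlier round. We have arranged that

$$\mathbf P(F_j)\ge\lambda_ma-\delta.\tag{6}$$

*Step 3: bounding the overlap of $G(U_k)$ and $F_k$.* Let $A_j(U)$ be the event that $G(U)$ holds and the run on $S_j(U)\diamond\tau_j$ commits in one of the rounds $0,\dots,j$. Let $A_{-1}(U)$ be empty. Then

$$\mathbf P(G(U_k)\cap F_k)=\mathbf P(A_k(U_k))-\mathbf P(A_{k-1}(U_k)).$$

For $j<q$, fix $\omega$, the sets $W_i$ with $i\ne j+1$, and $x_1,\dots,x_j$. Whether $A_j(U)$ holds then depends only on $f_\omega(U)$ and $W_{j+1}$. In particular, the data after $\sigma_U$ do not depend on $x_{j+1}$. Apply Claim 6 to the set $B-\bigcup_{i\ne j+1}W_i$ and the function $V\mapsto f_\omega(V\cup\{x_1,\dots,x_j\})$. After averaging over what was fixed, we get

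$$\mathbf P(A_j(U_j))-\mathbf P(A_j(U_{j+1}))\le r\,\mathbf P(A_j(U_j))+\delta\le r\,\mathbf P(G(U_j))+\delta.$$

Summing and regrouping gives

$$\sum_{k=0}^q\mathbf P(G(U_k)\cap F_k)\le1+\sum_{j=0}^{q-1}\bigl(r\,\mathbf P(G(U_j))+\delta\bigr).$$

Together with (4), (6) and $1/(q+1)\le\delta$, this yields

$$\frac1{q+1}\sum_{k=0}^q\mathbf P(G(U_k)\cup F_k)\ \ge\ (1-r)(a-\delta)+\lambda_ma-3\delta\ \ge\ \lambda_{m+1}a-\varepsilon.$$

On $G(U_k)\cup F_k$, the configuration $\omega$ reaches $Y$ on $S_k(U_k)\diamond\tau_k$. This sequence is an initial segment of a continuation from $\ell$ for $Z_k\in\mathrm{Ext}_{m+1}(Y,\ell)$. Some fixed $k$ and some fixed outcome of the experiment attain at least the average, which completes the induction. ∎

Suppose now that the learner **InfSMon**-identifies $\mathcal L_m$ with probability $p$. Apply Claim 7 to the position $(\emptyset,0)$ and the distribution of the initial configuration, with $a=p$. Since the total mass is $1$, we obtain

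$$p\le\frac1{1+m(1-r)}\quad\text{whenever }\liminf_n s(n)/n<C(r).\tag{7}$$

Let $r_0=1-(1-p)/(mp)>0$. If the lower limit were below $C(r_0)$, continuity would give an $r\in(0,r_0)$ to which (7) applies. Then $p<1/(1+m(1-r_0))=p$, which is absurd. This proves (c).

For (d), apply (c) to every sufficiently large $m$, and use that $C(r)\to1$ as $r\to1$. ∎

The next theorem gives upper bounds for all classes with a decidable hypothesis space. It shows that (b), (d) and the threshold in (c) are optimal, and that the constant in (c) is optimal up to the factor $e\ln2<1.89$. Its case $m=0$ shows that the single mind change allowed for $\mathcal L_1$ is necessary for the separation.

**Theorem 8** *Suppose a learner $\mathbf M$ **InfSMon**-identifies a class $\mathcal C$ using a decidable hypothesis space.*

(a) *Suppose $\mathbf M$ makes at most $m$ mind changes, and let $r\in[0,1]$ be rational. Then an $(rn+O(1))$-bounded probabilistic learner **InfSMon**-identifies $\mathcal C$ with probability $1/(1+m(1-r))$. For $r=0$ this learner is iterative.*

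(b) *For every constant $c$, a deterministic $\max(0,n-c)$-bounded learner **InfSMon**-identifies $\mathcal C$.*

PROOF. Fix $L\in\mathcal C$ and an informant for $L$. Let $g_0,\dots,g_k$ be the conjectures of $\mathbf M$ on the canonical informant for $L$, with $?$ and immediate repetitions deleted. Then $H_{g_0}\subseteq\dots\subseteq H_{g_k}=L$, and $k\le m$ in case (a).

Our learner uses padded indices for the $H_g$ and for $\emptyset$, which again form a decidable hypothesis space. The padding holds a mode, a level $j$, a finite set $F$ of data and a number $n^*$. To *collect* means the following: add the new datum to $F$, run $\mathbf M$ on the longest canonical segment contained in $F$, and adopt its latest conjecture $g_j$ together with the level $j$. If there is no conjecture yet, the learner names $\emptyset$.

For $r=0$, choose $j\in\{0,\dots,m\}$ uniformly. Collect until $g_j$ is available, and then keep a fixed index for $H_{g_j}$ forever. This is successful whenever $j=k$.

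Now let $r=u/v>0$, with integers $u$ and $v$. For each level $j\le m$, independently choose a shift $z_j\in[0,v)$ uniformly and a bit $b_j$ with

$$\Pr[b_j=1]=\theta_j=\frac1{1+(m-j)(1-r)}.$$

Call $x$ *watched* at level $j$ if $(x+z_j)\bmod v<u$. The learner starts in the first of the following three modes.

*Collecting.* Collect as described. If the resulting level $j$ has $b_j=1$ and $F$ is correct for $H_{g_j}$, go to sleep with an empty memory word.

*Sleeping.* While the data agree with $H_{g_j}$, leave the conjecture and its padding unchanged. Let $n^*$ be the least multiple of $v$ exceeding all numbers read during this sleep, and $0$ initially. For each watched point below $n^*$, keep one bit saying whether it has been read during this sleep. This takes $rn^*\le rn+u$ bits, and the length of the word determines $n^*$.

When a datum contradicts $H_{g_j}$, wake up. Add that datum to $F$. Add the recorded points too, labelled according to $H_{g_j}$. Store $n^*$ in the padding, erase the memory word, and start waiting.

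*Waiting.* Add each datum to $F$. As soon as $F$ mentions every watched point below $n^*$, label the remaining points below $n^*$ according to $H_{g_j}$, add them to $F$, and resume collecting.

Say that an *error* occurs if this last step adds an incorrect datum. Until the first error, $F$ is correct for $L$, and in collecting mode it includes all data read. Every wait ends. There is at most one sleep per level, since afterwards $F$ contradicts $H_{g_j}$. A sleep lasts forever exactly when $H_{g_j}=L$. Hence the run is successful if $b_k=1$ and no error occurs at a level below $k$.

Fix the random choices of the levels below $j$, suppose they cause no error, and suppose the learner sleeps at level $j$ and wakes up. The waking time and $n^*$ do not depend on $z_j$. Call a point below $n^*$ *open* if it was not in $F$ when the sleep began and has not been read by the waking time. The set of open points does not depend on $z_j$ either.

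Any point labelled by default that is not open was read during the sleep, so its label is correct. Thus there is no error if no point is open. Otherwise, consider the open point whose first occurrence in the informant comes last. It is watched with probability $r$. In that case the wait continues until all open points have arrived, and again there is no error.

So, conditional on earlier choices that cause no error, level $j$ is free of errors with probability at least $1-\theta_j(1-r)=\theta_j/\theta_{j+1}$, for $j<k$. The run is therefore successful with probability at least

$$\theta_k\prod_{j<k}\frac{\theta_j}{\theta_{j+1}}=\theta_0=\frac1{1+m(1-r)}.$$

For (b), take $u=v=1$ and $b_j=1$ at all levels. No randomness and no mind change bound are needed, and no error can occur. In addition, let the learner go to sleep only when $F$ mentions all numbers below $c$. Start each sleep with $n^*=c$, and keep bits only for the points of $[c,n^*)$. The word then has length at most $\max(0,n-c)$. ∎

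A learner that retains a fixed number of examples is $O(\log n)$-bounded. The following thus shows that the theorem of Lange and Grieser has no strongly monotonic counterpart, even for teams in the sense of [Smi82].

**Corollary 9** (a) *$\mathcal L_m$ is a union of $m+1$ classes that are **InfSMon**-identified by iterative learners. It is not a union of $m$ classes that are **InfSMon**-identified by $o(n)$-bounded learners.*

(b) *For no $\varepsilon>0$ is $\mathcal L$ a finite union of classes that are **InfSMon**-identified by $(1-\varepsilon)n$-bounded learners.*

PROOF. The case $r=0$ in the proof of Theorem 8 provides the $m+1$ iterative learners, since $k$ depends only on the target. Conversely, choosing one of $t$ learners at random succeeds with probability at least $1/t$. Now apply Theorem 4(c) and (d). ∎

## 4 Acknowledgements

Withholding a datum that the learner may have forgotten is the idea behind Theorem 5 of [Jai09]. Reading a memory state as a one-way message is standard for streaming lower bounds [AMS99], and it is used for language generation in [FPPSS26]. Step 2 of Claim 6 is the pinning argument of [Mon08, RT12]. The Z-channel capacity and the choice $\alpha=1/e$ are classical [Glb80]. Filling in forgotten labels from an earlier conjecture is in the spirit of [LG02], and assigning one learner to each possible number of mind changes is a standard device of team learning [Smi82, Pit89].
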